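\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{\bf Weak Convergence of Randomized Infinite Degree U-Processes under Arbitrary Subsampling Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A random forest that predicts a whole quantile curve is a randomized incomplete infinite degree U-process (IDUP). Existing functional limit theory for IDUPs assumes that subsamples are selected uniformly at random. We establish a Gaussian approximation for the entire process under an arbitrary weighted family of subsamples. The kernels may differ and be asymmetric, the observations need only be independent, and all orders of the Hoeffding decomposition may contribute. The design enters the conditions only through $\pi_n$, the largest share of trees that use one observation. For a Euclidean class with envelope bounded in $L^q$, $q>2$, it suffices that the largest standard deviation of the forest exceed $\pi_n^{1-1/q}$ by an arbitrarily small power of $n$. This exponent is optimal. Under this condition the forest converges weakly if and only if the Gaussian process with the same covariance does. As an application, we obtain the limit under balanced subsampling, which has the smallest covariance possible for a given number of trees.
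\end{abstract}

\section{Introduction}

Event times are often skewed and censored, and their conditional quantiles are then more informative than their conditional mean. Random forests (Breiman, 2001) estimate such quantiles without a parametric model. The global censored quantile random forest (GCQRF) of Zhou and Peng (2024) grows randomized trees on subsamples of size $s_n$ and averages their predicted quantile curves. Its sampling variation is therefore that of a stochastic process.

For real-valued predictions, Mentch and Hooker (2016), Wager and Athey (2018) and Peng et al.\ (2022) proved asymptotic normality by treating a forest as a U-statistic of growing degree. Zhou and Peng (2024), building on Heilig and Nolan (2001), stated a functional central limit theorem for randomized incomplete IDUPs. They require $s_n^2=o(nr_{1n}^2)$, where $r_{1n}^2$ is the largest variance of the first order projected kernel. When $r_{1n}^2\asymp1/s_n$, this means $s_n=o(n^{1/3})$.

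Several related results are available. Song et al.\ (2019) gave Gaussian approximations for high dimensional vectors. For complete U-statistics with finitely many coordinates, Ritzwoller and Syrgkanis (2026) allow $s_n$ within logarithmic factors of $n$. Minsker and Yao (2026) proved deviation inequalities for complete U-processes of degree $o(\sqrt n)$, and Barthel and Jentsch (2026) obtained finite dimensional limits in Wiener chaos.

These results share two limitations. First, they concern all subsamples or a uniform random selection of them. This excludes forests whose subsamples are balanced, stratified by censoring status, or drawn with unequal probabilities. Second, the Gaussian limits come from showing that the complete U-statistic is close to its first order projection. For a general design no such reduction exists, because terms of every order contribute to the variance.

General designs have a long history at fixed degree (Blom, 1976; Brown and Kildea, 1978; Janson, 1984). For growing degree, Miglioli and Awan (2025) treat real-valued statistics through dependency graphs. Their bound for general designs that use each observation $k$ times vanishes when $s_n^5k^3=o(n)$. Once $s_n\gg\sqrt n$, two typical subsamples overlap and the dependency graph is nearly complete. Tail bounds survive in this regime (Finner, 1992; Gavinsky et al., 2015), but they do not identify a limiting process.

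We remove both limitations. Theorem~\ref{thm:approx} is a finite sample Gaussian approximation for suprema of an IDUP under any design. Theorem~\ref{thm:weak} deduces a necessary and sufficient condition for weak convergence. The results hold at the true standard deviation of the forest, which may be much smaller than the scale $\sqrt{\pi_n}$ of those tail bounds. We are not aware of an earlier functional limit theorem for general designs of growing degree. We also show that the statement of Zhou and Peng (2024) needs an additional tightness condition.

Section~\ref{sec:model} defines forests under a general design, and Section~\ref{sec:prelim} computes their covariance when the trees share a kernel. Section~\ref{sec:theory} contains the results and Section~\ref{sec:disc} their limitations. All proofs are in the supplementary material at the end.

\section{Quantile Forests under a General Design}\label{sec:model}

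Let $Z_1,\dots,Z_n$, $n\ge2$, be the training sample. For right censored data, $Z_i$ consists of the features, the observed time and the censoring indicator. Write $[n]=\{1,\dots,n\}$ and $Z_S=(Z_i)_{i\in S}$.

A \emph{design} is a finite family of nonempty sets $S_b\subset[n]$ with weights $w_b\ge0$ summing to one. Tree $b$ sees $Z_{S_b}$ and its own randomness $\omega_b$, and returns $h_b(\tau)=h(b,Z_{S_b},\omega_b;\tau)$ for $\tau\in\cT$. In the GCQRF, $h_b(\tau)$ is the estimated $\tau$-th quantile in the leaf containing a target point $x^*$. Define
\begin{equation}\label{eq:U}
U_n(\tau)=\sum_bw_bh_b(\tau),\qquad W_n=U_n-\E U_n,\qquad \pi_n=\max_{i\le n}\sum_{b:\,i\in S_b}w_b .
\end{equation}
Note that $1/n\le\pi_n\le1$. If all subsamples of size $s_n$ receive equal weight, then $\pi_n=s_n/n$.

Since the kernel may depend on $b$, (\ref{eq:U}) includes samples drawn with replacement and trees with different tuning parameters. Two further cases follow by conditioning, with means and covariances then understood conditionally.
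\begin{itemize}
\item If subsamples are chosen using the censoring indicators, condition on the indicators and the design. The observations remain independent.
\item If the splits use only the features and $\omega_b$, and leaves are nonempty, condition on the features and all $\omega_b$. Then $S_b$ can be taken to be the set of observations in the leaf of $x^*$. In this case $\pi_n$ measures leaf membership, and the subsample size itself is unrestricted.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Randomized Incomplete IDUPs with a Common Kernel}\label{sec:schemes}

In the setting of Zhou and Peng (2024), the $Z_i$ are i.i.d., the $\omega_b$ are i.i.d., and all trees use one permutation-symmetric kernel $h_s$ of degree $s=s_n$. We take $s\ge2$ and consider three random designs. Each is independent of the data and of the $\omega_b$, and gives equal weight to each selection.
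\begin{itemize}
\item[(M)] Draw $m=m_n$ subsamples of size $s$ independently and uniformly.
\item[(B)] Select each subsample of size $s$ independently with probability $m/\binom ns\le1$.
\item[(R)] With $s$ dividing $n$, draw $k$ independent uniform partitions of $[n]$ into blocks of size $s$, and use all $m=kn/s$ blocks.
\end{itemize}
Designs (M) and (B) are those of Zhou and Peng (2024), and (B) includes the complete IDUP. In (M), a subsample drawn twice may or may not reuse its $\omega$. The balanced design (R) uses each observation exactly $k$ times.

\subsection{Hoeffding Decomposition under a General Design}

A square integrable function $f$ of independent variables has an orthogonal Hoeffding decomposition $f=\sum_{T\subset[n]}f_T$, with $\E[f\mid Z_A]=\sum_{T\subset A}f_T$.

For a common kernel, let $\zeta_{s,s}(\tau,\tau')$ be the covariance function of $h_s$ and $\zeta_{1,s}(\tau,\tau')$ that of $\E[h_s\mid Z_1]$. For $j\le s$, let $\Gamma_j$ be the covariance function of the sum of all components of $\E[h_s\mid Z_1,\dots,Z_s]$ with $|T|=j$. Let $\Gamma_{s+1}$ be that of $h_s-\E[h_s\mid Z_1,\dots,Z_s]$. Then $\Gamma_1=s\zeta_{1,s}$ and $\sum_j\Gamma_j=\zeta_{s,s}$. For a fixed design, orthogonality gives the classical formula (cf.\ Lee, 1990)
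\begin{equation}\label{eq:cov}
\Cov(U_n)=\sum_{j=1}^{s+1}c_j\Gamma_j,\qquad c_j=\sum_{b,b'}w_bw_{b'}\frac{\binom{|S_b\cap S_{b'}|}{j}}{\binom sj}\ \ (j\le s),\qquad c_{s+1}=\sum_bw_b^2 .
\end{equation}
The $c_j$ are nonincreasing in $j$. For the complete design $c_j\le(s/n)^j$ for $j\le s$, and projection arguments rely on this decay. In contrast, for the $n$ circular windows of length $s\le n/2$, one has $c_j=\{1+2(s-j)/(j+1)\}/n$ for $j\le s$. Every fixed order then has weight comparable to $c_1=s/n$.

\section{Theoretical Studies}\label{sec:theory}

\subsection{Asymptotics under an Arbitrary Design}

Here the design is deterministic and may change with $n$. To avoid measurability questions, $\cT$ is countable, for example the rational levels in $[\tau_L,\tau_U]$. We write $\|\cdot\|_{\cT}$ for the supremum norm.

\begin{assumption}[Randomness]\label{as:rand}
The variables $Z_1,\dots,Z_n$ and all $\omega_b$ are mutually independent.
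\end{assumption}

\begin{definition}[Covering Number]
$N(\eps,\mathcal H,Q)$ is the least number of closed $L^2(Q)$-balls of radius $\eps$, centered in $\mathcal H$, that cover $\mathcal H$.
\end{definition}

Put $\bar h_b(\tau)=h_b(\tau)-\E h_b(\tau)$, and regard $\mathcal H=\{\bar h(\tau):\tau\in\cT\}$ as a class of functions of $(b,z_{S_b},\omega)$. Let $H\ge\sup_\tau|\bar h(\tau)|$ be an envelope. Write $\|H\|_q=(\sum_bw_b\E H_b^q)^{1/q}$, with the essential supremum when $q=\infty$.

\begin{assumption}[Euclidean]\label{as:euc}
For some $q\in(2,\infty]$, $\|H\|_q<\infty$. For some $V\ge1$, $N(\eps\|H\|_{L^2(Q)},\mathcal H,Q)\le(n/\eps)^V$ for all $\eps\in(0,1]$ and all probability measures $Q$ with $0<QH^2<\infty$.
\end{assumption}

A common kernel that is Euclidean with fixed constants for an envelope $H_s$ satisfies the covering bound with $H=H_s+\|H_s\|_2$.

The factor $n^V$ also permits an essentially minimal envelope for quantile trees. Suppose each $h_b(\tau)$ is nondecreasing in $\tau$ with values in $[0,M]$, as when a GCQRF tree predicts observed values of a bounded response. Let $\varphi(\tau)=\int\{h_b(\tau)+\E h_b(\tau)\}\,dQ\in[0,2M]$. Then $Q\{\bar h(\tau)-\bar h(\tau')\}^2\le M|\varphi(\tau)-\varphi(\tau')|$, so $N(\eps,\mathcal H,Q)\le1+2M^2/\eps^2$. Assumption~\ref{as:euc} therefore holds with $H=\|\bar h\|_{\cT}+n^{-2}$, whatever the splitting rule.

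Let $G_n$ be the mean-zero Gaussian process with the covariance of $U_n$, and let $v_n^2=\sup_\tau\Var U_n(\tau)$.

\begin{theorem}[Gaussian Approximation of IDUPs]\label{thm:approx}
Suppose Assumptions~\ref{as:rand} and \ref{as:euc} hold, and let $\alpha\in(0,1)$. There are constants $c=c(\alpha)>0$ and $C=C(\alpha,V)$ such that, for every design, every bounded $a:\cT\to\mathbb R$ and every $1$-Lipschitz $\psi:\mathbb R\to\mathbb R$,
\[
\Big|\E\psi\Big(\sup_\tau\{W_n(\tau)-a(\tau)\}\Big)-\E\psi\Big(\sup_\tau\{G_n(\tau)-a(\tau)\}\Big)\Big|
\le C\Big(n^{-c}v_n+n^{\alpha}\pi_n^{1-1/q}\|H\|_q\Big).
\]
\end{theorem}

The constants do not depend on the subsample sizes, the number of trees or the pattern of overlaps. Two-sided bands are covered by adjoining $-\mathcal H$ to $\mathcal H$.

Now keep $\cT$, $q$ and $V$ fixed as $n\to\infty$, and let $\sigma_n>0$ be a normalizing sequence.

\begin{assumption}[Scale]\label{as:scale}
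$v_n=O(\sigma_n)$, and $n^\alpha\pi_n^{1-1/q}\|H\|_q=O(\sigma_n)$ for some $\alpha\in(0,1)$.
\end{assumption}

\begin{theorem}[Weak Convergence under an Arbitrary Design]\label{thm:weak}
Under Assumptions~\ref{as:rand}--\ref{as:scale}, $W_n/\sigma_n$ converges weakly in $\ell^\infty(\cT)$ to a tight limit if and only if $G_n/\sigma_n$ does. The two limits are then the same mean-zero Gaussian process.
\end{theorem}

Weak convergence of the forest is thus a property of its covariance function alone. For $\cT\subset[\tau_L,\tau_U]$, Dudley's bound gives a simple sufficient condition: the covariance of $U_n/\sigma_n$ converges pointwise, and $\Var\{U_n(\tau)-U_n(\tau')\}\le C\sigma_n^2|\tau-\tau'|^\nu$ for some $\nu>0$.

The proof reveals the observations one at a time and shows that the quadratic variation of the resulting martingale is nearly deterministic. This is the main step (Lemma~\ref{lem:norm}). Given any set $A$ of observations, each martingale increment depends essentially on only a small fraction of $A$. This reduces fluctuations caused by $A$ to fluctuations caused by much smaller sets, and a bounded number of such reductions ends at the empty set.

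\subsection{Asymptotics under Random Designs}

Return to Section~\ref{sec:schemes}. Following Zhou and Peng (2024), put $r_{1n}^2=\sup_\tau\zeta_{1,s}(\tau,\tau)$ and $r_{hn}^2=\sup_\tau\zeta_{s,s}(\tau,\tau)$, and assume $r_{hn}>0$. Define
\[
\sigma_n^2=\frac{s^2r_{1n}^2}{n}+\frac{r_{hn}^2}{m},\qquad
\Sigma_n=\frac{s^2}{n}\zeta_{1,s}+\frac1m\zeta_{s,s},\qquad
\Sigma_n^{R}=\frac{s^2}{n}\zeta_{1,s}+\frac1m(\zeta_{s,s}-s\zeta_{1,s}).
\]

\begin{theorem}[Weak Convergence of Randomized Incomplete IDUPs]\label{thm:random}
Suppose Assumptions~\ref{as:rand} and \ref{as:euc} hold and, for some $\alpha\in(0,1)$,
\begin{equation}\label{eq:rate}
n^\alpha(s/n+1/m)^{1-1/q}\|H\|_q=O(\sigma_n).
\end{equation}
Let $G_n^\circ$ be mean-zero Gaussian with covariance $\Sigma_n$ under (M) or (B), and $\Sigma_n^R$ under (R). Then $(U_n-\E h_s)/\sigma_n$ converges weakly in $\ell^\infty(\cT)$ to a tight limit if and only if $G_n^\circ/\sigma_n$ does, and the limits coincide.
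\end{theorem}

Suppose in particular that the Gaussian processes with covariances $\zeta_{1,s}/r_{1n}^2$ and $\zeta_{s,s}/r_{hn}^2$ converge weakly to tight limits $\mathbb G_1$ and $\mathbb G_h$, and that $s^2r_{1n}^2/(n\sigma_n^2)\to\lambda$. Under (M) and (B) the limit is then $\sqrt\lambda\,\mathbb G_1+\sqrt{1-\lambda}\,\mathbb G_h$ with independent summands. This is the limit in Theorem~2 of Zhou and Peng (2024).

For uniformly bounded envelopes, (\ref{eq:rate}) holds as soon as $nr_{1n}^2\ge n^{2\alpha}$ and $mr_{hn}^2\ge n^{2\alpha}$. The factor $s^2$ in their requirement $nr_{1n}^2\gg s^2$ is thus replaced by an arbitrarily small power of $n$. If $sr_{1n}^2\ge n^{-o(1)}\|H\|_q^2$ for some $q>2$ and $m$ grows at least polynomially, then $s=n^\beta$ is allowed for every $\beta<1$, in place of $\beta<1/3$.

The covariance $\Sigma_n^R$ is the smallest possible. For any design with $m$ trees of degree $s$, the Cauchy--Schwarz inequality gives $c_1\ge s/n$ and $c_j\ge c_{s+1}\ge1/m$ in (\ref{eq:cov}). Hence $\Cov(U_n)-\Sigma_n^R$ is nonnegative definite. This extends the classical advantage of balanced designs (Blom, 1976; Lee, 1990) to processes of growing degree. The number $k$ of partitions may stay fixed.

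\subsection{Sharpness of the Conditions}

\begin{proposition}[Optimality of the Exponent]\label{prop:sharp}
Let $q\in(2,\infty]$ and $s=o(n)$. There is a complete U-statistic of degree $s$, with i.i.d.\ data and a symmetric kernel, such that $v_n\sim\pi_n^{1-1/q}\|H\|_q$ and $W_n/v_n$ converges to a centered Poisson variable.
\end{proposition}

So Theorem~\ref{thm:weak} fails with $\alpha=0$, and the exponent $1-1/q$ cannot be increased. The condition on the Gaussian process cannot be dropped either.

\begin{proposition}[Tightness Is Not Automatic]\label{prop:counter}
There is a complete IDUP with envelope $1$ that satisfies Assumptions 1--6 of Zhou and Peng (2024), and Assumptions~\ref{as:rand}--\ref{as:scale} above with $\sigma_n=sr_{1n}/\sqrt n$, for which $\|W_n\|_{\cT}/\sigma_n\to\infty$ in probability.
\end{proposition}

Thus Theorem~1 of Zhou and Peng (2024) does not hold as stated. The reason is that a Euclidean bound for $h_s$ need not pass, with the same constants, to the projected kernel divided by $r_{1n}$.

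\section{Discussions}\label{sec:disc}

Whether a forest behaves like a Gaussian process is governed by how often it uses a single observation, relative to its standard deviation. Uniform selection of subsamples, symmetry of the trees and dominance of the first order projection are all unnecessary.

The price of this generality is the factor $n^\alpha$. Our results do not cover $s=n/\log n$, a subpolynomial number of trees, or envelopes with only two moments. For the complete design and finitely many coordinates, Ritzwoller and Syrgkanis (2026) lose only logarithms. We do not know whether a power of $\log n$ suffices for every design. The exponent $c(\alpha)$ produced by our proof is very small. As in Zhou and Peng (2024), the process is centered at its mean, and we do not address bias or covariance estimation.

\appendix
\section{Supplementary Material: Proofs}

Attach each $\omega_b$ to the observation with index $\min S_b$. The enlarged observations are independent, $h_b$ is a function of those indexed by $S_b$, and $n$ and $\pi_n$ are unchanged. We therefore suppress $\omega$ in Sections~\ref{sec:tools}--\ref{sec:pf1}. We write $b\ni i$ for $i\in S_b$, and $|\cdot|$ for the Euclidean norm. Numbers $p_b\ge0$ form a \emph{packing} if $\sum_{b\ni i}p_b\le1$ for every $i$. A packing satisfies $\sum_bp_b\le n$.

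\subsection{Tools}\label{sec:tools}

We use three published inequalities.
\begin{itemize}
\item \emph{Finner (1992).} If $g_b\ge0$ is a function of $Z_{S_b}$, the $Z_i$ are independent and $(p_b)$ is a packing, then $\E\prod_bg_b^{p_b}\le\prod_b(\E g_b)^{p_b}$.
\item \emph{Burkholder (1966).} For real martingale differences $\xi_i$ and $2\le r<\infty$, the $L^r$ norms of $\sum_i\xi_i$ and $(\sum_i\xi_i^2)^{1/2}$ agree up to a factor depending only on $r$.
\item \emph{Dudley's bound} (van der Vaart and Wellner, 1996, Corollary 2.2.8). Let $G$ be centered Gaussian on a countable set, with $\Var\{G(t)-G(t')\}\le\varrho^2(t,t')$ for a semimetric $\varrho$ with covering numbers $N_\varrho$. Then $\E\sup_{\varrho(t,t')\le\delta}|G(t)-G(t')|\le C\int_0^\delta\{\log N_\varrho(\eps/2)\}^{1/2}d\eps$.
\end{itemize}
The next lemma is a conditional form of the variance drop inequality of Madiman and Barron (2007).

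\begin{lemma}\label{lem:drop}
Let $F=\sum_be_bf_b$, where $e_b\ge0$ and $f_b$ is a square integrable function of $Z_{S_b}$. If $\sum_{b\ni j}e_b\le\eta$ for every $j\in B$, then $\E(F-\E[F\mid Z_{B^c}])^2\le\eta\sum_be_b\E f_b^2$.
\end{lemma}

\begin{proof}
The left side is $\sum_{T\cap B\ne\emptyset}\E F_T^2$, and $F_T=\sum_{b:\,S_b\supset T}e_bf_{b,T}$. If $T$ meets $B$, the weights in this sum total at most $\eta$, so $\E F_T^2\le\eta\sum_be_b\E f_{b,T}^2$. Sum over $T$.
\end{proof}

\subsection{Concentration of the Quadratic Variation}

\begin{lemma}\label{lem:norm}
For each $\eps\in(0,1)$ there are $\gamma\in(0,\eps)$ and $n_0$ with the following property. Let $n\ge n_0$, let $Z_1,\dots,Z_n$ be independent and let $(p_b)$ be a packing. Let $d_b\in\mathbb R^n$ be a function of $Z_{S_b}$ with $|d_b|\le1$ and $d_{b,i}=0$ for $i\notin S_b$. Then $D=\sum_bp_bd_b$ satisfies
\[
\Pr\Big\{\big||D|^2-\E|D|^2\big|>n^{-\gamma}\big(\E|D|^2+n^{2\eps}\big)\Big\}\le\exp(-n^\gamma).
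\]
\end{lemma}

\begin{proof}
Call any choice of laws, sets, packing and vectors as in the statement a \emph{system}. Fixing the values of some $Z_j$ gives another system. Always $|D_i|\le1$, so $|D|^2\le n$. Changing one $Z_j$ moves $D$ by at most $2$.

For $\Lambda\ge n^\eps$ put $Y=|D|^2+\Lambda^2$, $\mu=\E Y$ and $Y_A=\E[Y\mid Z_A]$. For real $k\ge0$ define
\[
\kappa(k)=\kappa_\Lambda(k)=\sup\frac{\Var(Y_A)}{\mu^2},\qquad \lambda(k)=4\sqrt{\kappa(k)}+\frac4\Lambda,
\]
where the supremum is over all systems and all $|A|\le k$. Thus $\kappa(k)=0$ for $k<1$. Below, ``large $n$'' depends only on $\eps$.

\emph{Step 1: from variance to tails.} If $\kappa(k)\le1/16$ and $|A|\le k$, then for every integer $u\ge1$,
\begin{equation}\label{eq:JN}
\Pr\{|\log(Y_A/\mu)|>u\lambda(k)\}\le4^{-u}.
\end{equation}
We use the stopping argument of John and Nirenberg (1961). Reveal the coordinates in $A$ one at a time, and let $M_t$ be the conditional mean of $Y$ after $t$ steps. Since conditioning gives a system, the conditional variance of $Y_A$ at time $t$ is at most $\kappa(k)M_t^2$.

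Let $T_0=0$, and let $T_{l+1}$ be the first $t>T_l$ with $|M_t/M_{T_l}-1|>2\sqrt{\kappa(k)}$, or $\infty$ if there is none. By Doob's maximal inequality, on $\{T_l<\infty\}$ the conditional probability of $\{T_{l+1}<\infty\}$ is at most $1/4$. Hence $\Pr(T_u<\infty)\le4^{-u}$.

Changing one coordinate moves $\sqrt Y\ge\Lambda$ by at most $2$, so it multiplies $Y$ by at most $e^{4/\Lambda}$. This bound survives integration, and so $|\log(M_t/M_{t-1})|\le4/\Lambda$. For $T_l\le t<T_{l+1}$ we have $|\log(M_t/M_{T_l})|\le4\sqrt{\kappa(k)}$. On $\{T_u=\infty\}$ there are at most $u$ such stretches, and each changes $\log M_t$ by at most $\lambda(k)$, including its last step. This proves (\ref{eq:JN}).

\emph{Step 2: localization.} Put $\delta=n^{-\eps}$ and fix $A\ne\emptyset$. Let $x_b=|S_b\cap A|/|A|$. The packing property gives $\sum_bp_bx_b\le1$. For $i\in[n]$ define
\[
A_i=\Big\{j\in A:\sum_{b:\,i,j\in S_b}\frac{p_b}{x_b}>\frac1\delta\Big\},\qquad \tilde D_i=\E[D_i\mid Z_{A^c\cup A_i}].
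\]
Summed over $j\in A$, the sums defining $A_i$ total at most $|A|\sum_{b\ni i}p_b\le|A|$. Hence $|A_i|\le\delta|A|$.

Terms with $x_b=0$ do not contribute to $D_i-\tilde D_i$. Apply Lemma~\ref{lem:drop} to the remaining $b\ni i$, with $B=A\setminus A_i$, $e_b=p_b/x_b$ and $f_b=x_bd_{b,i}$. Summing over $i$ gives
\begin{equation}\label{eq:local}
\E|D-\tilde D|^2\le\delta^{-1}\sum_bp_bx_b\E|d_b|^2\le\delta^{-1}.
\end{equation}
Also $|\tilde D_i|\le1$ and $\E|\tilde D|^2\le\E|D|^2\le\mu$. By the Cauchy--Schwarz inequality, $\E\big||D|^2-|\tilde D|^2\big|\le2\sqrt{\mu/\delta}$.

\emph{Step 3: a recursion.} Assume for now that
\begin{equation}\label{eq:apriori}
\kappa_\Lambda(n)\le(\log n)^{-3}.
\end{equation}
Let $u=\lceil2\log_2n\rceil$. For large $n$ we have $u\lambda(n)\le1$. By (\ref{eq:JN}), any set $A'$ with $|A'|\le k'\le n$ satisfies
\begin{equation}\label{eq:whp}
|Y_{A'}-\mu|\le2u\lambda(k')\mu\le2\mu
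\end{equation}
outside an event of probability at most $n^{-4}$. Always $|Y_{A'}-\mu|\le n$.

Let $1\le|A|\le k$. Since $Y_A$ depends only on $Z_A$, we have $\E[Y_A\mid Z_{A^c\cup A_i}]=Y_{A_i}$. Therefore
\begin{align*}
\Var(Y_A)&=\E\big[(Y_A-\mu)|D|^2\big]\\
&=\E\big[(Y_A-\mu)(|D|^2-|\tilde D|^2)\big]+\sum_i\E\big[(Y_{A_i}-\mu)\tilde D_i^2\big]\\
&\le\big(4\mu\sqrt{\mu/\delta}+n^{-2}\big)+\big(2u\lambda(\delta k)\mu^2+n^{-2}\big),
\end{align*}
where we used (\ref{eq:whp}) for $A$ and for each $A_i$. As $\mu\delta\ge n^\eps$, it follows for large $n$ that
\[
\kappa(k)\le8u\sqrt{\kappa(\delta k)}+5n^{-\eps/2},\qquad 0\le k\le n .
\]
Let $J=\lfloor1/\eps\rfloor+1$ and $k_l=n\delta^{J-l}$, so that $\kappa(k_0)=0$. For large $n$, induction gives $\kappa(k_l)\le n^{-\eps3^{-l}}$ for $l\le J$. Thus (\ref{eq:apriori}) implies
\begin{equation}\label{eq:post}
\kappa_\Lambda(n)\le n^{-\gamma_0},\qquad\gamma_0=\eps3^{-J}.
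\end{equation}

\emph{Step 4: removing (\ref{eq:apriori}).} Since $\Var(Y_A)$ does not depend on $\Lambda$, we have $\kappa_\Lambda(n)\le n^2/\Lambda^4$ and $\kappa_\Lambda(n)\le16\kappa_{2\Lambda}(n)$. By the first bound, (\ref{eq:apriori}) holds at $\Lambda=2^ln^\eps$ for some large integer $l$. By the second, (\ref{eq:post}) at $2\Lambda$ implies (\ref{eq:apriori}) at $\Lambda$ for large $n$. Halving $l$ times gives (\ref{eq:post}) at $\Lambda=n^\eps$.

Then $\lambda(n)\le8n^{-\gamma_0/2}$. Apply (\ref{eq:JN}) with $A=[n]$, $\gamma=\gamma_0/5$ and $u=\lceil n^\gamma\rceil$. For large $n$, $2u\lambda(n)\le n^{-\gamma}$, which proves the lemma.
\end{proof}

\subsection{Gaussian Approximation on a Finite Grid}

\begin{lemma}\label{lem:grid}
Let $\alpha\in(0,1)$ and let $(p_b)$ be a packing. For $v=1,\dots,N$ with $N\le n^V$, let $F_v=\sum_bp_bf_{b,v}$, where $f_{b,v}$ is a mean-zero function of $Z_{S_b}$. Suppose $|f_{b,v}|\le n^{-\alpha}$ and $\Var F_v\le1$. Let $G$ be centered Gaussian with the covariance of $F$. Then, for all $a\in\mathbb R^N$ and all $1$-Lipschitz $\psi$,
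\[
\big|\E\psi(\max_v(F_v-a_v))-\E\psi(\max_v(G_v-a_v))\big|\le C(\alpha,V)\,n^{-c(\alpha)},\qquad c(\alpha)>0.
\]
\end{lemma}

\begin{proof}
The left side is at most $2\sqrt N$, so we may take $n$ large. Let $\gamma$ be given by Lemma~\ref{lem:norm} for $\eps=\alpha/4$, and put $\eta=n^{-\gamma/2}$.

\emph{Step 1: blocks of small variance.} Let $L=\lceil\eta^{-1}\log(n/\eta)\rceil+1$, $u_l=1-e^{-l\eta}$ for $0\le l<L$, and $u_L=1$. Then $u_l^j-u_{l-1}^j\le\eta$ for all $l$ and $1\le j\le n$. For $l<L$ this holds because $(1-e^{-x})^j$ has derivative at most one. For $l=L$ it holds because $ne^{-(L-1)\eta}\le\eta$.

Draw independent uniform $t_1,\dots,t_n$ on $(0,1)$. Put $I_l=\{i:t_i\le u_l\}$ and $\xi_l=\E[F\mid Z_{I_l}]-\E[F\mid Z_{I_{l-1}}]$. Fix $v$, and let $\nu_T$ be the variance of the Hoeffding component $(F_v)_T$. Given the $t_i$, the variance of $\xi_{l,v}$ is
\[
B_{l,v}=\sum_{T\ne\emptyset}\nu_T\,1\{u_{l-1}<\max_{i\in T}t_i\le u_l\}.
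\]
Each indicator has mean at most $\eta$, and $\sum_T\nu_T\le1$. Moreover $\sum_{T\ni i}\nu_T\le\E(\sum_{b\ni i}p_bf_{b,v})^2\le n^{-2\alpha}$. Finner's inequality with the packing $(n^{2\alpha}\nu_T)$ gives $\E\exp(n^{2\alpha}B_{l,v})\le\exp(2\eta n^{2\alpha})$. Hence $\Pr(B_{l,v}>3\eta)\le\exp(-n^\alpha)$.

By a union bound we can fix the $t_i$ so that $\Var\xi_{l,v}\le3\eta$ for all $l$ and $v$. Relabel the observations so that each $I_l$ is an initial segment of $[n]$.

\emph{Step 2: quadratic covariations.} Let $\Delta_if=\E[f\mid Z_{[i]}]-\E[f\mid Z_{[i-1]}]$ and $Q_l=\sum_{i\in I_l\setminus I_{l-1}}(\Delta_iF)(\Delta_iF)^\top$. We claim that, for every $r\ge2$,
\begin{equation}\label{eq:bracket}
\|Q_{l,vv'}-\E Q_{l,vv'}\|_{L^r}\le C_r\eta^2 .
\end{equation}
Take $f_b=(f_{b,v}\pm f_{b,v'})/2$. Let $d_{b,i}=\Delta_if_b$ for $i\in I_l\setminus I_{l-1}$ and $d_{b,i}=0$ otherwise. Then $d_b$ is a function of $Z_{S_b}$ and vanishes off $S_b$. With $D=\sum_bp_bd_b$ we have $\E|D|^2\le1$. By polarization, it suffices to prove the bound for $|D|^2-\E|D|^2$.

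Put $d_b^*=d_b1\{|d_b|\le n^{-\alpha/2}\}$ and $D^*=\sum_bp_bd_b^*$. By Burkholder's and Markov's inequalities, $\Pr(d_b\ne d_b^*)\le C_{r'}n^{-r'\alpha/2}$ for every $r'\ge2$. The norms $|d_b|$, $|D|$ and $|D^*|$ are at most $2\sqrt n$, and $\sum_bp_b\le n$. By Minkowski's inequality, every $L^r$ norm of $|D|^2-|D^*|^2$ is therefore $O(1/n)$.

Lemma~\ref{lem:norm} applied to $n^{\alpha/2}d_b^*$ shows that $\big||D^*|^2-\E|D^*|^2\big|\le3n^{-\gamma}$ outside an event of probability $\exp(-n^\gamma)$. As $|D^*|^2\le4n$, (\ref{eq:bracket}) follows.

Burkholder's inequality, Step 1 and (\ref{eq:bracket}) give $\|\xi_{l,v}\|_{L^r}\le C_r\sqrt\eta$. The same bound holds for the coordinates of independent Gaussian vectors $\xi_l'\sim N(0,\E Q_l)$, taken independent of the data. Maxima over coordinates cost powers of $N^{1/r}$. Choosing $r=r(\alpha,V)$ large, we get
\begin{equation}\label{eq:moments}
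\E\max_{v,v'}|Q_{l,vv'}-\E Q_{l,vv'}|+\E\max_v|\xi_{l,v}|^3+\E\max_v|\xi_{l,v}'|^3\le C\eta^{5/4}.
\end{equation}

\emph{Step 3: replacement.} We use Lindeberg's method with a smoothed maximum (Chatterjee, 2005; Chernozhukov et al., 2013). For $\rho\in(0,1]$, let $\psi_\rho$ be the convolution of $\psi$ with $N(0,\rho^2)$, and set
\[
\phi(x)=\psi_\rho\Big(\rho\log\sum_ve^{(x_v-a_v)/\rho}\Big).
\]
Then $|\phi(x)-\psi(\max_v(x_v-a_v))|\le\rho(1+\log N)$. Direct differentiation gives $\sum|\partial_{vv'}\phi|\le C/\rho$ and $\sum|\partial_{vv'v''}\phi|\le C/\rho^2$, the sums running over all indices.

Now $F=\sum_l\xi_l$, and $G$ has the law of $\sum_l\xi_l'$. With $P_l=\sum_{l'<l}\xi_{l'}+\sum_{l'>l}\xi_{l'}'$,
\[
\E\phi(F)-\E\phi(G)=\sum_l\E\{\phi(P_l+\xi_l)-\phi(P_l+\xi_l')\}.
\]
Expand around $P_l$. The linear terms have mean zero. Since $\E[\xi_l\xi_l^\top\mid Z_{I_{l-1}}]=\E[Q_l\mid Z_{I_{l-1}}]$, the quadratic terms contribute $\frac12\sum_{v,v'}\E[\partial_{vv'}\phi(P_l)(Q_{l,vv'}-\E Q_{l,vv'})]$. By (\ref{eq:moments}), this and the cubic remainders total at most $C\eta^{5/4}/\rho^2$ for each $l$. The overall error is at most $C(\rho+\eta^{1/4}/\rho^2)\log n$. Take $\rho=\eta^{1/12}$ and $c=\gamma/25$.
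\end{proof}

\subsection{Oscillation between Grid Points}

Hoeffding's representation by independent blocks is not available for a general design. We instead sample trees, as in Maurey's empirical method, and apply offset symmetrization (Liang et al., 2015) to the sample.

\begin{lemma}\label{lem:osc}
Let $\mathcal G$ be a countable class of $[0,1]$-valued functions $g(b,z_{S_b})$. Suppose that, for every probability measure $Q$, $\mathcal G$ is covered by $n^V$ balls of radius $1/n$ in $L^1(Q)$ with $[0,1]$-valued centers. Write $\hat Pg=\sum_bw_bg(b,Z_{S_b})$. Then, for $\eps\in(0,1)$,
\[
\E\sup_g\hat Pg\le C(\eps,V)\Big(\sup_g\E\hat Pg+n^\eps\pi_n\log n\Big).
\]
\end{lemma}

\begin{proof}
Let $R=\lfloor n^{-\eps}/\pi_n\rfloor\le n$. If $R=0$ the claim is trivial, so let $R\ge1$. For $I\subset[n]$ put $g_I(b)=\E[g(b,Z_{S_b})\mid Z_I]$, $P_Ig=\sum_bw_bg_I(b)$ and $\Phi(I)=\E\sup_gP_Ig$. Draw $b_1,\dots,b_R$ independently from $w$, and put $\mathbb Qg=R^{-1}\sum_tg_I(b_t)$.

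Condition on the data, and let $\mathbb Q'$ be an independent copy of $\mathbb Q$. By Jensen's inequality, the means of
\[
\chi_1=\sup_g(P_Ig-2\mathbb Qg),\qquad \chi_2=\sup_g(\mathbb Qg-2P_Ig)
\]
are at most $\E\sup_g(\mathbb Q'g-2\mathbb Qg)$. Write $\mathbb Q'-2\mathbb Q=\frac32(\mathbb Q'-\mathbb Q)-\frac12(\mathbb Q'+\mathbb Q)$ and exchange $b_t$ and $b_t'$ at random. This bounds the last mean by $\E\sup_gR^{-1}\sum_t(3\epsilon_t-1)g_I(b_t)$, where the $\epsilon_t$ are independent random signs.

For $x\in[0,1]$ we have $\E\exp\{\frac29(3\epsilon_t-1)x\}\le\exp\{\frac29(x^2-x)\}\le1$. Apply the covering assumption to the measure that picks $t$ uniformly and then draws $Z_{S_{b_t}}$ from its conditional law given $Z_I$. The exponential bound for a finite maximum gives
\[
\max(\E\chi_1,\E\chi_2)\le\Delta:=(4+\tfrac92V\log n)/R\le Cn^\eps\pi_n\log n .
\]

Let $I'=I\cap\bigcup_tS_{b_t}$. The variable $\mathbb Qg$ depends on the data only through $Z_{I'}$. Take conditional means of $\mathbb Qg\le2P_Ig+\chi_2$ given $b_1,\dots,b_R$ and $Z_{I'}$. This leaves $\mathbb Qg$ unchanged and turns $P_Ig$ into $P_{I'}g$. Combining the result with $P_Ig\le2\mathbb Qg+\chi_1$ yields
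\[
\Phi(I)\le4\,\E\Phi(I')+3\Delta .
\]
Each element of $I$ lies in $I'$ with probability at most $R\pi_n\le n^{-\eps}$. Start from $I=[n]$ and iterate $\lceil2/\eps\rceil$ times with fresh draws. The final set is empty except with probability at most $1/n\le\pi_n$. Since $\Phi\le1$ and $\Phi(\emptyset)=\sup_g\E\hat Pg$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{sec:pf1}

Write $\pi=\pi_n$, and assume $\|H\|_q>0$. By rescaling, we may suppose $v_n+n^\alpha\pi^{1-1/q}\|H\|_q=1$ and prove the bound $Cn^{-c}$. Let $P$ be the law of $(b,Z_{S_b})$ when $b$ is drawn from $w$. Put $K=n^{-\alpha}/\pi$, so that $\|H\|_2\le\|H\|_q\le\pi^{1/q}K$.

\emph{Truncation.} The last inequality gives
\begin{equation}\label{eq:tail}
P(H1\{H>K\})\le\pi K=n^{-\alpha},\qquad \pi P(H^21\{H>K\})\le\pi^2K^2=n^{-2\alpha}.
\end{equation}
Let $f(\tau)=\bar h(\tau)1\{H\le K\}$ and $W^*=\sum_bw_b(f_b-\E f_b)$. By (\ref{eq:tail}) and Lemma~\ref{lem:drop} with $B=[n]$,
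\begin{equation}\label{eq:trunc}
\E\|W_n-W^*\|_{\cT}\le2n^{-\alpha},\qquad \sup_\tau\Var\{W_n(\tau)-W^*(\tau)\}\le n^{-2\alpha}.
\end{equation}

\emph{Discretization.} Assumption~\ref{as:euc} with $\eps=\pi$ gives a map $\Pi:\cT\to\cT$ whose range $\cT_0$ has at most $n^{2V}$ points, and for which $\|\bar h(\tau)-\bar h(\Pi\tau)\|_{L^2(P)}\le\pi\|H\|_2$. The functions $g_\tau=|f(\tau)-f(\Pi\tau)|/(2K)$ take values in $[0,1]$ and satisfy $Pg_\tau\le\pi$.

For any $Q$, apply Assumption~\ref{as:euc} to $Q$ conditioned on $\{H\le K\}$. It covers $\{f(\tau)\}$ by $n^{2V}$ balls of radius $K/n$ in $L^1(Q)$; one ball suffices if $H1\{H\le K\}=0$ almost surely under $Q$. Pairing each ball with each point of $\cT_0$ covers $\{g_\tau\}$ by $n^{4V}$ balls of radius $1/n$. Lemma~\ref{lem:osc} with $\eps=\alpha/2$ gives
\begin{equation}\label{eq:disc}
\E\|W^*-W^*\circ\Pi\|_{\cT}\le CK n^{\alpha/2}\pi\log n=Cn^{-\alpha/2}\log n .
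\end{equation}

\emph{The Gaussian side.} Let $(G_n,G^*)$ be jointly centered Gaussian with the covariance of $(W_n,W^*)$. By Lemma~\ref{lem:drop}, $\Var\{G_n(\tau)-G_n(\tau')\}\le\pi\|\bar h(\tau)-\bar h(\tau')\|_{L^2(P)}^2$. Dudley's bound and $\pi\ge1/n$ give
\[
\E\|G_n-G_n\circ\Pi\|_{\cT}\le C\|H\|_2\int_0^\pi\sqrt{\log(2n/\eps)}\,d\eps\le Cn^{-\alpha}\sqrt{\log n}.
\]
In particular $G_n$ has bounded paths. By (\ref{eq:trunc}) and the usual bound for a maximum of Gaussian variables, $\E\max_{\cT_0}|G_n-G^*|\le Cn^{-\alpha}\sqrt{\log n}$.

\emph{Conclusion.} By these two bounds, (\ref{eq:trunc}) and (\ref{eq:disc}), we may replace $W_n$ and $G_n$ by $W^*\circ\Pi$ and $G^*\circ\Pi$ at a cost of $Cn^{-\alpha/2}\log n$. The suprema become maxima over $v\in\cT_0$, with shifts $a_v=\inf\{a(\tau):\Pi\tau=v\}$. Finally,
\[
W^*/2=\sum_b(w_b/\pi)\cdot\pi(f_b-\E f_b)/2 .
\]
Here $(w_b/\pi)$ is a packing, $|\pi(f_b-\E f_b)/2|\le n^{-\alpha}$, and $\Var\{W^*(\tau)/2\}\le1$ by (\ref{eq:trunc}). Lemma~\ref{lem:grid} completes the proof. \qed

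\subsection{Proof of Theorem~\ref{thm:weak}}

Consider two kinds of functionals $\Psi$ on $\ell^\infty(\cT)$. The first is a finite linear combination $\sum_kt_kx(\tau_k)$. The second is the oscillation $\max_l\sup_{\tau,\tau'\in\cT_l}\{x(\tau)-x(\tau')\}$ over a finite partition $(\cT_l)$ of $\cT$.

In both cases $\Psi(W_n)$ is the supremum of a centered process of the form (\ref{eq:U}) with the same design. In the first case the class has one element and envelope $H\sum_k|t_k|$. In the second it consists of differences of elements of $\mathcal H$ and has envelope $2H$. Its covering numbers are at most $(2n/\eps)^{2V}\le(n/\eps)^{4V}$. Theorem~\ref{thm:approx} with $\alpha/2$ in place of $\alpha$ therefore gives
\begin{equation}\label{eq:merge}
\E\psi\{\Psi(W_n/\sigma_n)\}-\E\psi\{\Psi(G_n/\sigma_n)\}\to0\quad\text{for every bounded Lipschitz }\psi .
\end{equation}

By Theorems 1.5.4 and 1.5.6 of van der Vaart and Wellner (1996), a sequence converges weakly in $\ell^\infty(\cT)$ to a tight limit if and only if two conditions hold. Its finite dimensional laws must converge. Also, for all $\eps,\eta>0$, there must be a finite partition over which the oscillation exceeds $\eps$ with limiting upper probability below $\eta$. By (\ref{eq:merge}) and the Cram\'er--Wold device, each condition holds for $W_n/\sigma_n$ exactly when it holds for $G_n/\sigma_n$. The finite dimensional limits agree and are centered Gaussian, and they determine a tight law. \qed

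\subsection{Proof of Theorem~\ref{thm:random}}

Put $\bar\pi=s/n+1/m$. Since $sr_{1n}^2\le r_{hn}^2\le\|H\|_q^2$, we have $\sigma_n\le\sqrt{\bar\pi}\|H\|_q$. So (\ref{eq:rate}) forces $\bar\pi\to0$. Let $S_1,\dots,S_{\hat m}$ list the selections. Then $\hat m=m$ under (M) and (R), and $\hat m=m+O_P(\sqrt m)$ under (B), where the event $\hat m=0$ is negligible.

Under (R), $\pi_n=s/n$. Under (M) and (B), the number of selections containing a given $i$ is binomial with mean $ms/n$. Chernoff's inequality and a union bound give $\pi_n=O_P(\bar\pi\log n)$.

Let $c_j^\circ=1/m$ for $j\ge2$. Let $c_1^\circ=\bar\pi$ under (M) and (B), and $c_1^\circ=s/n$ under (R). Then $G_n^\circ$ has covariance $\sum_jc_j^\circ\Gamma_j$. We claim that the coefficients in (\ref{eq:cov}) satisfy
\begin{equation}\label{eq:coef}
e_n:=\max_j\big|\sqrt{c_j}-\sqrt{c_j^\circ}\big|=O_P(\bar\pi).
\end{equation}

For $j\ge2$ we have $1/\hat m\le c_j\le c_2$. In all three designs,
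\[
\hat m^2(c_2-1/\hat m)=\sum_{t\ne t'}\binom{|S_t\cap S_{t'}|}{2}\Big/\binom s2
\]
has mean at most $m^2\binom s2/\binom n2\le m^2(s/n)^2$. Together with $\hat m^{-1/2}-m^{-1/2}=O_P(1/m)$, this proves the bound uniformly over $j\ge2$.

For $j=1$, design (R) has $c_1=s/n$ exactly. For the other two designs put $\varphi(S,S')=|S\cap S'|/s-s/n$, so that $\hat m^2(c_1-s/n)=\sum_{t,t'}\varphi(S_t,S_{t'})$. For fixed $S$ and uniform $S'$, $\varphi(S,S')$ has mean zero and variance at most $1/n$.

Under (M), distinct unordered pairs give uncorrelated terms, so the sum is $m(1-s/n)+O_P(m/\sqrt n)$. Under (B), let $\rho_S$ be the selection indicators and $p=m/\binom ns$. Since $\varphi$ has zero row sums, the sum equals
\[
\sum_{S,S'}(\rho_S-p)(\rho_{S'}-p)\varphi(S,S')=m(1-p)(1-s/n)+O_P(\sqrt m+m/\sqrt n).
\]
As $p/m\le(s/n)^2$ and $1/n\le\bar\pi$, both cases give $c_1-\bar\pi=O_P(\bar\pi^{3/2})$. This proves (\ref{eq:coef}).

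Take independent centered Gaussian processes $G^{(j)}$ with covariances $\Gamma_j$. Given the design, realize $G_n=\sum_j\sqrt{c_j}\,G^{(j)}$ and $G_n^\circ=\sum_j\sqrt{c_j^\circ}\,G^{(j)}$. The map $t\mapsto\E\|\sum_jt_jG^{(j)}\|_{\cT}$ is convex and invariant under sign changes. Hence, given the design,
\[
\E\|G_n-G_n^\circ\|_{\cT}\le e_n\,\E\Big\|\sum_jG^{(j)}\Big\|_{\cT}\le Ce_n\|H\|_2\sqrt{\log n}=o_P(\sigma_n).
\]
The second inequality is Dudley's bound for the covariance $\zeta_{s,s}$, and the last step uses (\ref{eq:rate}). Likewise $v_n\le\sigma_n+e_n\|H\|_2=O_P(\sigma_n)$.

Apply Theorem~\ref{thm:approx} with $\alpha/2$ conditionally on the design, and use dominated convergence. This gives (\ref{eq:merge}) with $G_n^\circ$ in place of $G_n$. The last paragraph of the proof of Theorem~\ref{thm:weak} finishes the argument. \qed

\subsection{Proofs of Propositions~\ref{prop:sharp} and \ref{prop:counter}}

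\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let the $Z_i$ be uniform on $(0,1)$, $\pi=s/n$, and $h_s=\pi^{-1/q}1\{\min_{i\le s}Z_i\le1/n\}$. The event has probability asymptotic to $\pi$, so $H=|h_s-\E h_s|$ satisfies $\|H\|_q\to1$. Let $N_n=\#\{i:Z_i\le1/n\}$. Bonferroni's inequalities give $N_n\pi-N_n^2\pi^2/2\le\pi^{1/q}U_n\le N_n\pi$. Hence $U_n/\pi^{1-1/q}-N_n\to0$ in $L^2$. Finally $\Var N_n\to1$, and $N_n$ converges in law to Poisson$(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $Z_i=(\xi_{i0},\xi_{i1},\dots)$ consist of independent random signs. Partition the index interval into nondegenerate intervals $J_1,J_2,\dots$. Put $a_k=\{\log(k+2)\}^{-1/4}$, $s=\lfloor n^{1/10}\rfloor$ and
\[
h_s(\tau)=\tfrac12n^{-1/5}\sum_{i=1}^s\big(\xi_{i0}+a_k\xi_{ik}1\{k\le n\}\big),\qquad\tau\in J_k .
\]
There are $n+1$ distinct kernels. They are bounded by one and lie within $n^{-1/10}$ of each other. For the envelope $1$, the covering number is thus one when $\eps\ge n^{-1/10}$, and at most $n+1\le2\eps^{-10}$ otherwise. So the class is Euclidean with fixed constants.

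We check the other assumptions of Zhou and Peng (2024). There is no additional randomness. We have $r_{1n}^2=n^{-2/5}(1+a_1^2)/4$, so $s=o(\sqrt n\,r_{1n})$. Since $a_k\to0$, the normalized variances and the correlations of the first order projected kernel converge uniformly, and the former are at least $1/2$. That kernel is bounded by $2r_{1n}$. Our Assumption~\ref{as:scale} holds with $q=\infty$, because $v_n=\sigma_n\asymp n^{-3/5}$ and $\pi_n\asymp n^{-9/10}$.

By the multivariate central limit theorem, the finite dimensional limits of $W_n/\sigma_n$ are those of $(\mathcal N_0+a_k\mathcal N_k)/(1+a_1^2)^{1/2}$ on $J_k$, where the $\mathcal N_k$ are independent standard normal. Since $\limsup_k\mathcal N_k/\sqrt{2\log k}=1$, we have $\sup_ka_k\mathcal N_k=\infty$ almost surely. Hence $\|W_n\|_{\cT}/\sigma_n\to\infty$ in probability.
\end{proof}

\end{document}
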